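\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Info}{\mathcal{I}}
\DeclareMathOperator{\val}{val}

\title{Distributed Estimation Under Decaying Data Rates\\ Over Arbitrary Switching Digraphs:\\ The Exact Convergence Condition and the Optimal Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online distributed estimation with one-bit messages and decaying average data rates when the directed communication graph switches arbitrarily. Senders do not know which links are active, and receivers cannot tell a lost bit from silence. A single algorithm is constructed that is optimal on every switching sequence in two senses. First, it converges almost surely under a condition that is necessary, under Gaussian noise, for any algorithm with the same bounds on its transmission probabilities. Second, at data rate $k^{-\nu}$ it attains the best possible convergence exponent for all but countably many $\nu\in(0,1)$, and this exponent is given by a formula. Both comparisons include algorithms that know the switching in advance and transmit real vectors. The worst case over switching sequences is then determined for a single link: when $m$ bits can be delivered on average, the minimax error for an $n$-dimensional parameter has order $m^{-1/(2n)}$. The lower bound covers all privately randomized encoders, including those that use memory and timing. Hence the square-root law of the signal-comparison algorithm is the best guarantee valid for all switching sequences when $n=1$, and no algorithm can offer that guarantee when $n\ge2$.
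\end{abstract}

\section{Introduction}

Sensors that cannot identify a parameter on their own can do so by exchanging messages, but the messages often cost more than the measurements. One way to save is to shorten them, as in the quantized consensus+innovations estimator of Kar et al.\ \cite{KMR}. Another is to send them less often. Sahu et al.\ \cite{SJK} and He et al.\ \cite{He} let the frequency of real-valued messages decay to zero. For sensors linked reliably to a fusion center, Fellouris \cite{Fel} shows that infrequent one-bit messages can be asymptotically optimal.

Ke, Lu, Zhao and Zhang \cite{KLZZ} combine both savings on a network. Their signal-comparison (SC) algorithm sends dithered sign bits at random times. On a fixed connected undirected graph, and for any $\nu\in[0,1/2)$, it achieves almost surely
\begin{equation}\label{eq:sc}
\text{average data rate } O(k^{-\nu}),\qquad \text{estimation error } O\Big(\sqrt{\ln k/k^{1-\nu}}\Big).
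\end{equation}
Up to the logarithm, the error is the inverse square root of the number of bits. That paper gives no lower bound, and it asks for an extension to directed and switching graphs.

Existing work on unreliable networks assumes regular switching. Wang et al.\ \cite{WZZJ} obtain essentially \eqref{eq:sc} on a fixed undirected graph with independent losses of known probability. Markovian switching with quantized messages is treated in \cite{WGZZ}, and in \cite{KWZ} with one bit at every step. Yan and Ishii \cite{YI} use real-valued messages on balanced digraphs that are jointly connected over intervals of bounded length.

Without such regularity, a decaying data rate causes a new difficulty. A sender speaks rarely, a link may be active rarely, and the sender is not told when the two coincide. A fixed transmission schedule can be missed entirely. A fixed assignment of coordinates or digits to time slots can be sampled in a biased way. Random triggering, as in \cite{KLZZ}, meets every sufficiently active link, but the receiver must then interpret an arbitrary subset of the bits.

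This paper treats all switching sequences. The results are expressed through the \emph{flow} of a link, which is the sum of the permitted transmission probabilities over the slots where the link is active. There are three contributions.

\begin{enumerate}
\item The convergence condition is found exactly. A sensor can estimate the parameter if and only if the sensors that reach it through links of infinite flow collect unbounded information in every direction (Theorem \ref{thm:conv} and Corollary \ref{cor:nec}). One algorithm succeeds in all such cases. It needs no knowledge of the switching, of the other sensors' measurement matrices, or of a bound on the parameter.

\item The optimal trade-off is found for each switching sequence and each sensor. At data rate $k^{-\nu}$, the same algorithm attains an exponent $a_i(\nu)$ that no algorithm can exceed, for all but countably many $\nu$ (Theorem \ref{thm:curve}). On the networks of \cite{KLZZ}, this exponent is $1/2$ for every $\nu<1$. In general it can be any continuous nonincreasing function with values in $(0,1/2]$.

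\item The worst-case trade-off is found for one link. If only the total flow $m$ is guaranteed, the minimax error has order $m^{-1/(2n)}$ (Theorems \ref{thm:wcup} and \ref{thm:wclow}). The proof shows that switching can reduce \emph{any} encoder to one that behaves like an SC encoder, sending conditionally independent signs at uninformative times.
\end{enumerate}

Several ingredients have predecessors. Infinite-flow conditions are known in consensus \cite{TN}, and forwarding the freshest information is used for state estimation in \cite{MRBS}. Sending a short random key in place of common randomness goes back to Ahlswede \cite{Ahl}, and Guruswami and Smith \cite{GS} hide such a key inside the codeword. The code used here does this for sparse, unacknowledged transmissions on all time scales at once. Storing a message in the bias of a coin is the standard method for permutation channels \cite{Mak}. The worst-case lower bound is related to the subsequence principle \cite{Ald}, but needs a different argument because the selected slots must retain a large flow.

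Section \ref{sec:prob} sets up the model, and Section \ref{sec:alg} builds the algorithm. Section \ref{sec:conv} bounds the estimation error from above and below. Section \ref{sec:cost} computes the data rates, and Section \ref{sec:trade} proves the two trade-off results. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:concl}. The lemmas are in the appendix.

\subsection*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\lmin$ is the least eigenvalue. A time interval $(s,t]$ is a set of integers. In almost sure statements, the constants in $O(\cdot)$ may be random.

\section{Problem formulation}\label{sec:prob}

\subsection{Graph preliminaries}
The sensors are $1,\dots,N$, and $\mathcal E$ is a set of potential links, possibly all ordered pairs. The link $(j,i)$ goes from $j$ to $i$. At time $k$ a subset $\mathcal E_k\subset\mathcal E$ is active. The sequence $\{\mathcal E_k\}$ is deterministic and arbitrary. Random switching that is independent of the noises and of the sensors' random choices is covered by conditioning.

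Each link has a \emph{budget} $p_{ji,k}\in[k^{-2},1]$, the main case being $p_{ji,k}=k^{-\nu}$. Its \emph{flow} over $(s,t]$ is
\[
\Lambda_{ji}(s,t]=\sum_{s<k\le t}p_{ji,k}\,\one\{(j,i)\in\mathcal E_k\}.
\]
A link is \emph{persistent} if its total flow is infinite. Let $\mathcal A_i$ consist of $i$ and all sensors joined to $i$ by a directed path of persistent links.

For $c>0$, a \emph{$c$-path} from $(j,\tau)$ to $(i,k)$ is a walk $j=i_0,\dots,i_L=i$ with times $1\le\tau=t_0\le\dots\le t_L\le k$ such that $\Lambda_{i_{l-1}i_l}(t_{l-1},t_l]\ge c$ for $1\le l\le L$. Let $\tau^c_{ji}(k)$ be the largest $\tau$ for which such a path exists, and $0$ if there is none. In particular, $\tau_{ii}^c(k)=k$.

\subsection{Problem statement}
Sensor $i$ observes $y_{i,k}=H_{i,k}\theta+w_{i,k}$, where $\theta\in\mathbb R^n$ is unknown.

\begin{assumption}\label{as:H}
The matrices $H_{i,k}\in\mathbb R^{m_i\times n}$ are deterministic, and $\|H_{i,k}\|\le\bar H$.
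\end{assumption}

\begin{assumption}\label{as:w}
The noises are martingale differences with respect to their joint natural filtration $\{\mathcal F^w_k\}$. For some $\rho>2$, $\mE[\|w_{i,k}\|^\rho\mid\mathcal F^w_{k-1}]$ is bounded by a constant.
\end{assumption}

Both assumptions hold throughout. No excitation or connectivity is assumed. The phrase \emph{Gaussian noise} means that the $w_{i,k}$ are independent standard normal vectors. Write
\[
S_i(k)=\sum_{t\le k}H_{i,t}^\top H_{i,t},\qquad r_i(k)=\sum_{t\le k}H_{i,t}^\top y_{i,t},\qquad M_i(k)=r_i(k)-S_i(k)\theta .
\]
The \emph{accessible information} of sensor $i$ at threshold $c$ is
\[
\Info_i^c(k)=\lmin\Big(\sum_{j=1}^N S_j\big(\tau_{ji}^c(k)\big)\Big).
\]

The sensors know $N$, their labels and the time. Their random sources are independent of each other and of the noises. At time $k$, sensor $j$ chooses $X_{ji,k}\in\{-1,0,1\}$ from its random source and from what it has observed and received up to time $k-1$. The value $0$ means silence. Sensor $i$ receives $X_{ji,k}$ on this link if $(j,i)\in\mathcal E_k$, and $0$ otherwise. It then observes $y_{i,k}$ and outputs $\hat\theta_{i,k}$. Put $\tilde\theta_{i,k}=\hat\theta_{i,k}-\theta$.

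\begin{definition}
An algorithm is \emph{admissible} if, for every $\theta$, each link $(j,i)$ is used at time $k$ with probability at most $p_{ji,k}$. An \emph{ideal} algorithm obeys the same constraint, but it may send arbitrary real vectors and may be designed with knowledge of all $\mathcal E_k$ and $H_{i,k}$. As in \cite{KLZZ}, the average data rate of a link is $B_{ji}(k)=k^{-1}\sum_{t\le k}|X_{ji,t}|$. Lost bits are counted.
\end{definition}

\begin{remark}
The trigger in \cite{KLZZ} also limits the transmission probability slot by slot. Such a limit is needed to compare algorithms on one given sequence, since an algorithm tailored to that sequence could spend a cumulative budget on its active slots alone. Theorem \ref{thm:wclow} requires only a cumulative budget.
\end{remark}

\section{Algorithm construction}\label{sec:alg}

Each link carries data in two ways. The transmission times carry recent statistics, and can be decoded when enough bits arrive close together. The frequency of the sign $+1$ carries an archive of past statistics, which can be decoded however sparsely the bits arrive.

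\subsection{Records, packets and tapes}
The \emph{record} of sensor $j$ with stamp $\tau\ge0$ is $(\tau,\hat S_j(\tau),\hat r_j(\tau))$, obtained by rounding each entry of $S_j(\tau)$ and $r_j(\tau)$ to the nearest integer in $[-\tau^2,\tau^2]$. A \emph{packet} is a list of $N$ records, one for each sensor. For $T\ge2$, the set $\mathcal P_T$ of possible packets with stamps at most $2T$ has at most $T^D$ elements, where $D$ depends only on $N$ and $n$.

A \emph{tape} is a sequence $\alpha=(\alpha_c)_{c\ge1}$ with cells in $\{0,1,2\}$, where $0$ means blank. Its value is
\[
\val(\alpha)=\tfrac13+\tfrac12\sum_{c\ge1}\alpha_c4^{-c}\in[\tfrac13,\tfrac23].
\]
Filling a blank cell increases the value. Summing a geometric series gives
\begin{equation}\label{eq:gap}
|\val(\alpha)-\val(\alpha')|\ge4^{-c}/6\quad\text{if $\alpha$ and $\alpha'$ differ in one of the first $c$ cells.}
\end{equation}
Each pair $(j,m)$, $m\ge0$, is assigned its own finite block of cells, the same at all sensors. The block is long enough to hold the record of $j$ with stamp $2^m$, written with the symbols $1$ and $2$. A fixed rule interprets any completely filled block as a record with a symmetric matrix.

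\subsection{Stored dithering noises}
Fix a link and write $p_t$ for its budget. For $T=2^q$, call $(T,2T]$ an \emph{epoch}. For each \emph{level} $\ell=0,\dots,q$, divide the epoch into $2^\ell$ consecutive \emph{windows} of equal length.

A \emph{bias} is the value $u$ of a tape that is blank after cell $\lfloor q/2\rfloor$. There are at most $T$ biases. Each bias has its own set $\mathcal Z_u$ of $T^{10}$ \emph{keys}, and $\mathcal Z$ is the disjoint union of these sets. A \emph{word} is a pair $v=(\pi,R)$ with $\pi\in\mathcal P_T$ and $R\in\{1,\dots,T^{10}\}$. A \emph{table} specifies, for every key $z$, word $v$ and slot $t$ of the epoch,
\[
\text{a sign } s(z,t)\in\{\pm1\},\quad \text{a level } l(z,t)\in\{0,\dots,q\},\quad\text{a trigger } h(z,v,t)\in\{0,1\}.
\]
For $A\subset(T,2T]$ and a level $\ell$, put $Y(z,v)=\{t\in A: l(z,t)=\ell,\ h(z,v,t)=1\}$. The key $z$ is \emph{$(A,\ell)$-good} if the following hold for every word $v$:
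\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item each $z'\in\mathcal Z\setminus\{z\}$ has $s(z',t)\ne s(z,t)$ for some $t\in Y(z,v)$;
\item each word $v'\ne v$ has $h(z,v',t)=0$ for some $t\in Y(z,v)$.
\end{enumerate}
Let $\eta=T^{-4}$, and let $\chi(z,t)=\one\{s(z,t)=1\}-u$ for $z\in\mathcal Z_u$. By Lemma \ref{lem:table}, there are constants $C_0$ and $T_0\ge4$ such that every epoch with $T\ge T_0$ has a table with three properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item For all $z,\pi$ and $t\ne t'$, the averages over $R$ of $h(z,(\pi,R),t)$ and of $h(z,(\pi,R),t)\,h(z,(\pi,R),t')$ are within $\eta$ of $p_t/2$ and $p_tp_{t'}/4$, respectively.
\item For all $u$ and $t\ne t'$, the averages over $z\in\mathcal Z_u$ of $\chi(z,t)$ and of $\chi(z,t)\chi(z,t')$ lie in $[-\eta,\eta]$.
\item For all $u$, $\ell$ and $A$ with $\sum_{t\in A}p_t\ge C_0q^2$, all but a fraction $4\eta$ of the keys in $\mathcal Z_u$ are $(A,\ell)$-good.
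\end{enumerate}
These tables are fixed in advance and known at both ends of the link. The switching sequence may depend on them.

\subsection{The estimation algorithm}

\noindent\textbf{Algorithm 1.} Each sensor keeps a packet, initially of zero records, and a tape, initially blank. A filled cell is never changed. Nothing is sent before the first epoch with $T\ge T_0$. Steps 1--3 are run for each outgoing link, and Steps 4--5 for each incoming link.
\begin{enumerate}
\item \textbf{Key selection.} Just before an epoch, let $u$ be the value of the current tape with all cells after $\lfloor q/2\rfloor$ treated as blank. Draw $z$ uniformly from $\mathcal Z_u$.
\item \textbf{Word selection.} Just before each window $W$, form $v_W$ from the current packet and a fresh uniform $R$.
\item \textbf{Transmission.} In slot $t$, let $W$ be the window of level $l(z,t)$ that contains $t$. Send $s(z,t)$ if $h(z,v_W,t)=1$, and stay silent otherwise.
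\item \textbf{Packet decoding.} At the end of a window $W$ of level $\ell$, check whether exactly one key $z\in\mathcal Z$ agrees with all signs received so far in the epoch. If so, check whether exactly one word $v$ has $h(z,v,t)=1$ at all reception times $t\in W$ with $l(z,t)=\ell$. If so, merge its packet with the local packet, keeping the later record of each sensor.
\item \textbf{Tape decoding.} When the total number of bits received on the link reaches $2b$, let $f_1$ and $f_2$ be the fractions of $+1$ among the first $b$ and the last $b$ of them. Consider the tapes with value in
\[
F_b=[f_1-b^{-1/5},\,f_2+b^{-1/5}].
\]
If there are such tapes, and they all have the same nonblank symbol in a cell $c\le b$, write it in the local cell $c$ if that cell is blank.
\item \textbf{Local data.} At time $k$, put the sensor's own record with stamp $k$ in its packet. If $k=2^m$, also write this record in the blank cells of its block.
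\item \textbf{Estimate.} Let $\hat S$ and $\hat r$ be the sums of the matrices and of the vectors in the packet. If $\lmin(\hat S)>(\ln k)^2$, output the \emph{packet estimate} $\hat S^{-1}\hat r$. Otherwise consider all $m$ and all sets $J$ of sensors whose blocks $(j,m)$, $j\in J$, are completely filled. Choose $(m,J)$ so that the sum $\hat S'$ of their matrices has the largest least eigenvalue, and let $\hat r'$ be the sum of their vectors. Output the \emph{tape estimate} $(\hat S')^{-1}\hat r'$, or $0$ if no such sum is positive definite.
\end{enumerate}

\begin{remark}\label{rem:zero}
The true key and the true word always pass the tests in Step 4. Hence a decoded packet is never wrong. Step 5 can make errors, but almost surely it makes only finitely many.
\end{remark}

\begin{remark}
In Lemma \ref{lem:table}, the signs can be generated by comparing $u$ with dithering noises, as in an SC encoder. The difference is that the noises are stored in a table and selected by a short key. The received signs reveal the key, after which the reception times become informative.
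\end{remark}

\section{Convergence analysis}\label{sec:conv}

By Lemma \ref{lem:ls}(a), $r_j(\tau)=O(\tau)$ almost surely, so the truncation at $\pm\tau^2$ is eventually inactive. Hence, almost surely and uniformly in $\tau$,
\begin{equation}\label{eq:round}
\hat S_j(\tau)=S_j(\tau)+O(1),\qquad \hat r_j(\tau)-\hat S_j(\tau)\theta=M_j(\tau)+O(1).
\end{equation}
Suppose that sensor $i$ uses the packet estimate at a large time $k$, with stamps $\tau_j\le k$. Since $\lmin(\hat S)>(\ln k)^2$, \eqref{eq:round} gives $I_n+S_j(\tau_j)\le2\hat S$. Thus $\|\hat S^{-1/2}M_j(\tau_j)\|^2=O(\ln k)$ by Lemma \ref{lem:ls}(a), and
\begin{equation}\label{eq:fast}
\tilde\theta_{i,k}=\hat S^{-1}\Big(\sum_jM_j(\tau_j)+O(1)\Big)=O\Big(\sqrt{\ln k/\lmin(\hat S)}\Big)\quad\text{a.s.}
\end{equation}
These bounds are pathwise, so the dependence of the stamps on the data causes no difficulty.

\subsection{Convergence}

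\begin{theorem}\label{thm:conv}
Suppose that
\begin{equation}\label{eq:cond}
\lmin\Big(\sum_{j\in\mathcal A_i}S_j(k)\Big)\to\infty .
\end{equation}
Then, for every $\theta$, the estimate $\hat\theta_{i,k}$ of Algorithm 1 converges to $\theta$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{eq:fast}, the packet estimate has error $O((\ln k)^{-1/2})$ whenever it is used. It remains to show that the tape estimate converges. All statements below hold almost surely.

Consider a persistent link, and let $u^{(a)}$ be the bias used for the $a$th bit received on it. This sequence is nondecreasing. It converges to the value $u^\infty$ of the sender's limiting tape. By Lemma \ref{lem:lln}, infinitely many bits arrive, and in Step 5
\[
f_1=\frac1b\sum_{a\le b}u^{(a)}+O(b^{-1/4}),\qquad f_2=\frac1b\sum_{b<a\le2b}u^{(a)}+O(b^{-1/4}).
\]
By monotonicity, $u^{(b)}\in F_b$ for all large $b$. For such $b$, every symbol written in Step 5 is a true copy of a filled cell of the sender. Both endpoints of $F_b$ tend to $u^\infty$. By \eqref{eq:gap}, each cell that the sender fills is therefore eventually filled at the receiver.

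A link that is not persistent delivers finitely many bits, again by Lemma \ref{lem:lln}. Thus the whole network makes finitely many writes in Step 5 that are not true copies. Let $c_0$ bound the positions of these writes. A cell beyond $c_0$ is first filled by the owner of its block, and all later writes are copies. Consequently, for all large $m$, every completely filled block $(j,m)$ is correct. Also, all blocks $(j,m)$ with $j\in\mathcal A_i$ are eventually filled at $i$.

Let $(m_k,J_k)$ be the maximizing pair of Step 7 at time $k$. By \eqref{eq:cond} and \eqref{eq:round}, $\lmin(\hat S')\to\infty$. There are finitely many possible records for each $m$, so $m_k\to\infty$. Moreover, for large $k$, $J_k$ is one of the sets $J$ for which $\lmin(\sum_{j\in J}S_j(\tau))\to\infty$. Put $S'=\sum_{j\in J_k}S_j(2^{m_k})$ and $M'=\sum_{j\in J_k}M_j(2^{m_k})$. Lemma \ref{lem:ls}(b), applied to each of these finitely many sets, gives $(S')^{-1}M'\to0$. By \eqref{eq:round}, $(\hat S')^{-1}S'\to I_n$, so the error $(\hat S')^{-1}(M'+O(1))$ tends to zero.
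\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{thm:rate}
Let $c_k=(\ln k)^4$. Almost surely, for all large $k$ and all $i,j$, the packet of $i$ at time $k$ contains a record of $j$ with stamp at least $\tau_{ji}^{c_k}(k)$. Along the times at which $\Info_i^{c_k}(k)\ge2(\ln k)^2$,
\[
\tilde\theta_{i,k}=O\Big(\sqrt{\ln k/\Info_i^{c_k}(k)}\Big)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Fix a link. For a window $W$ of level $\ell$, let $A_W$ be its set of active slots. If the sender's key is $(A_W,\ell)$-good, then bits arrive at all slots of $Y(z,v_W)$, and (G1)--(G2) show that Step 4 succeeds. This holds whatever word was selected.

An epoch has fewer than $2T$ windows. By (T3), the probability that decoding fails in some window of flow at least $C_0q^2$ is at most $8T^{-3}$. By the Borel--Cantelli lemma, this happens in only finitely many epochs, on all links together.

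Let $1\le s<t\le k$, and suppose that the link has flow at least $c_k$ over $(s,t]$. The dyadic decomposition of $(s,t]$ consists of at most $2\log_2k+2$ intervals $(a2^b,(a+1)2^b]$ with $a\ge1$, and each of them is a window. One has flow at least $c_k/(2\log_2k+2)$. For large $k$, this exceeds $C_0(\log_2k)^2$, and the window is too long to lie in an exceptional epoch. Thus, at time $t$, the receiver's stamps are at least those of the sender at time $s$.

Applying this along a $c_k$-path proves the first claim. By \eqref{eq:round}, it follows that $\lmin(\hat S)\ge\Info_i^{c_k}(k)-O(1)$. The second claim now follows from \eqref{eq:fast}.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:low}
Let the noise be Gaussian, and give $\theta$ the prior $N(0,I_n)$. For every ideal algorithm, all $i,k$ and all $c,x>0$,
\[
\mP\Big\{\|\tilde\theta_{i,k}\|\le x\big/\sqrt{1+\Info_i^c(k)}\Big\}\le x+N^2c .
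\]
\end{theorem}

\begin{proof}
Write $\sigma_j=\tau^c_{ji}(k)$. Every link $(j,l)$ satisfies $\Lambda_{jl}(\sigma_j+1,\sigma_l]<c$. Otherwise this link, followed by a $c$-path from $(l,\sigma_l)$, would give a $c$-path from $(j,\sigma_j+1)$. Hence, with probability at least $1-N^2c$, no link $(j,l)$ delivers a message during $(\sigma_j+1,\sigma_l]$.

Run the algorithm a second time with the same data and random sources, but erase all such messages. On the event just described, the two runs agree. In the second run, a message that reaches $l$ from $j$ by time $\sigma_l$ depends only on the history of $j$ up to time $\sigma_j$. By induction on time, the output of $i$ at time $k$ is a function of the random sources and of $\{y_{j,t}:t\le\sigma_j,\ 1\le j\le N\}$.

Given these variables, $\theta$ is Gaussian with covariance $(I_n+\sum_jS_j(\sigma_j))^{-1}$. In one direction its variance is $1/(1+\Info_i^c(k))$. So a ball of the stated radius has conditional probability at most $2x/\sqrt{2\pi}\le x$.
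\end{proof}

\begin{corollary}\label{cor:nec}
If \eqref{eq:cond} fails and the noise is Gaussian, then no ideal algorithm has $\hat\theta_{i,k}\to\theta$ in probability for every $\theta$.
\end{corollary}

\begin{proof}
Take $c=1/(4N^2)$ and $x=1/4$. Choose $K$ such that every link that is not persistent has flow less than $c$ after time $K$. Then $\tau^c_{ji}(k)\le K$ for $j\notin\mathcal A_i$, so $\Info_i^c(k)$ is bounded. By Theorem \ref{thm:low}, at every time the error exceeds a fixed positive number with probability at least $1/2$ under the prior. Consistency for every $\theta$ would contradict dominated convergence.
\end{proof}

\section{Communication cost}\label{sec:cost}

\begin{theorem}
Algorithm 1 is admissible on every switching sequence. If $p_{ji,k}=k^{-\nu_{ji}}$ with $0\le\nu_{ji}<1$, then
\[
B_{ji}(k)=\frac{1+o(1)}{2(1-\nu_{ji})}\,k^{-\nu_{ji}}\quad\text{a.s.}
\]
\end{theorem}

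\begin{proof}
Apply Lemma \ref{lem:lln} with $A$ equal to the set of all slots.
\end{proof}

\begin{remark}
The two directions of a link may have different budgets. The constant does not depend on $\theta$, whereas the corresponding bound in \cite{KLZZ} grows exponentially with the norm of $\theta$.
\end{remark}

\section{Trade-off between convergence rate and communication cost}\label{sec:trade}

\subsection{The optimal trade-off on each switching sequence}
Give every link the budget $k^{-\nu}$, $0<\nu<1$, and write $\Info_i^c(k;\nu)$ for the accessible information. Define
\[
a_i(\nu)=\liminf_{k\to\infty}\frac{\ln\big(1+\Info_i^1(k;\nu)\big)}{2\ln k}\in[0,\tfrac12].
\]
This function is nonincreasing, so it is continuous except at countably many points.

\begin{theorem}\label{thm:curve}
Fix any switching sequence and any sensor $i$, and let $a_i$ be continuous at $\nu$.
\begin{enumerate}[label=(\alph*)]
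\item If $0<a<a_i(\nu)$, then Algorithm 1 has $k^a\tilde\theta_{i,k}\to0$ almost surely for every $\theta$.
\item If $a>a_i(\nu)$ and the noise is Gaussian, then every ideal algorithm has $\limsup_kk^a\|\tilde\theta_{i,k}\|=\infty$ almost surely for Lebesgue-almost every $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\gamma>0$ and $\nu_1<\nu_2$. On intervals contained in $(k^\gamma,k]$, the flow for $\nu_1$ is at least $k^{\gamma(\nu_2-\nu_1)}$ times the flow for $\nu_2$. Let $k$ be large and $c,c'\in[1/\ln k,c_k]$. Then every $c'$-path for $\nu_2$ that starts at time $k^\gamma$ or later is a $c$-path for $\nu_1$. The data observed before $k^\gamma$ contribute a matrix of norm at most $N\bar H^2k^\gamma$. Therefore
\begin{equation}\label{eq:compare}
\Info_i^{c'}(k;\nu_2)\le\Info_i^{c}(k;\nu_1)+N\bar H^2k^\gamma .
\end{equation}

(a) Choose $\nu_2>\nu$ and $a'$ with $a<a'<a_i(\nu_2)$. Apply \eqref{eq:compare} with $\nu_1=\nu$, $c'=1$, $c=c_k$ and $\gamma=a'$. This gives $\Info_i^{c_k}(k;\nu)\ge k^{2a'}/2$ for large $k$. Now use Theorem \ref{thm:rate}.

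(b) Choose $\nu_1<\nu$ and $a'$ with $a_i(\nu_1)<a'<a$. Apply \eqref{eq:compare} with $\nu_2=\nu$, $c'=1/\ln k$, $c=1$ and $\gamma=a'$. Along a deterministic subsequence, $\Info_i^{1/\ln k}(k;\nu)=O(k^{2a'})$. Theorem \ref{thm:low} with $x=c=1/\ln k$ shows that $k^a\|\tilde\theta_{i,k}\|\to\infty$ in probability along this subsequence, under the prior. A further subsequence diverges almost surely. The prior is equivalent to Lebesgue measure, so Fubini's theorem finishes the proof.
\end{proof}

\subsection{The optimal trade-off in the worst case}\label{ssec:wc}
On a fixed graph, each link has flow of order $k^{1-\nu}$ up to time $k$. So \eqref{eq:sc} is an inverse square-root law in the flow. We now determine the best law of this kind that holds for all switching sequences.

Consider two sensors with $H_{1,k}=I_n$ and $H_{2,k}=0$, and let $\theta\in[0,1]^n$. The only link is $(1,2)$, and its budget satisfies $\sum_kp_k=\infty$. It is active on a set $A$ of slots, unknown to both sensors. Write $p(A)=\sum_{t\in A}p_t$ and $\Lambda(k)=p(A\cap(0,k])$.

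\begin{theorem}\label{thm:wcup}
For every $\varepsilon>0$, there are an admissible algorithm and a constant $C$, depending only on $\varepsilon$, $n$ and the noise bound, such that
\[
\mP\big\{\|\tilde\theta_{2,k}\|>C\Lambda(k)^{-1/(2n)}\big\}\le\varepsilon
\]
for all $\theta\in[0,1]^n$, all $A$ and all $k$ with $\Lambda(k)\ge1$.
\end{theorem}

\begin{proof}
The sender transmits according to independent coins of probability $p_t$. Its bit is $+1$ if a fresh uniform dithering noise on $[0,1]$ is below a number $u_t$, chosen below. The number $Q$ of bits received by time $k$ has mean $\Lambda(k)$ and variance at most $\Lambda(k)$. The estimates will lie in $[0,1]^n$, so bounded values of $\Lambda(k)$ are handled by enlarging $C$. We may thus assume that $\Lambda(k)$ is large and that $Q\ge\Lambda(k)/2$ with probability at least $1-\varepsilon/3$.

Condition on the transmission coins. The $a$th received bit is sent at a time $t\ge a$. The mean $\bar y_t$ of the sender's first $t$ observations satisfies $\mE\|\bar y_t-\theta\|^2=O(1/t)$.

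If $n=1$, let $u_t$ be the projection of $\bar y_{t-1}$ onto $[0,1]$, with $u_1=0$, and output the fraction of $+1$. The mean absolute error is $O(Q^{-1/2}+Q^{-1}\sum_{a\le Q}a^{-1/2})=O(Q^{-1/2})$. Markov's inequality gives the claim.

If $n\ge2$, let $\varphi:[0,1]\to[0,1]^n$ be a Hilbert curve \cite{Butz}. It is continuous, and for each $l$ it maps the $2^{nl}$ closed dyadic intervals of length $2^{-nl}$ onto the $2^{nl}$ closed dyadic cubes of side $2^{-l}$, one interval to each cube. In particular, it is H\"older continuous with exponent $1/n$. Put
\[
\mathcal C_t=\{x\in[0,1]^n:\|x-\bar y_{2^a}\|\le C_12^{-a/4}\text{ whenever }2^a<t\},\qquad u_t=\min\varphi^{-1}(\mathcal C_t),
\]
with $u_t=1$ if $\mathcal C_t$ is empty. The sets are nested, so $u_t$ is nondecreasing. For large $C_1$, Chebyshev's inequality shows that $\theta\in\bigcap_t\mathcal C_t$ with probability at least $1-\varepsilon/3$. On this event,
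\[
\|\varphi(u_t)-\theta\|\le3C_1Q^{-1/4}\le3C_1Q^{-1/(2n)}\qquad\text{for }t\ge Q/2 .
\]
Take $l$ with $2^{-l}\le Q^{-1/(2n)}<2^{-l+1}$. These $u_t$ then lie in at most $K$ dyadic intervals of length $2^{-nl}\le Q^{-1/2}$, where $K$ depends only on $C_1$ and $n$.

The receiver divides its most recent bits into $3K$ consecutive batches of size $\lfloor Q/(6K)\rfloor$. It outputs the coordinatewise median of the points $\varphi(f)$, where $f$ is the fraction of $+1$ in a batch. (If $Q<6K$, it outputs $0$.) With probability at least $1-\varepsilon/3$, every $f$ is within $O(Q^{-1/2})$ of the average of $u_t$ over its batch. By monotonicity, at least $2K$ batches have all their $u_t$ in one of the $K$ intervals. For these batches, $\|\varphi(f)-\theta\|=O(Q^{-1/(2n)})$, and the median obeys the same bound.
\end{proof}

The converse allows bursts, timing codes and unlimited memory. It assumes only the cumulative budget
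\begin{equation}\label{eq:cum}
\sum_{t\le k}\mP\{X_{12,t}\ne0\}\le\sum_{t\le k}p_t\qquad\text{for all $k$ and $\theta$.}
\end{equation}

\begin{theorem}\label{thm:wclow}
For every algorithm satisfying \eqref{eq:cum}, the following hold, even if the observations are noiseless.
\begin{enumerate}[label=(\alph*)]
\item For every $m\ge1$, there are $\theta$, $A$ and $k$ with $\Lambda(k)\ge m$ such that
\[
\mP\big\{\|\tilde\theta_{2,k}\|>\tfrac16\,10^{-4/n}\,m^{-1/(2n)}\big\}\ge\tfrac12 .
\]
\item There are $\theta$ and $A$ with $p(A)=\infty$ such that, with probability at least $1/2$,
\[
\limsup_{k\to\infty}\Lambda(k)^a\|\tilde\theta_{2,k}\|=\infty\qquad\text{for all }a>1/(2n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Give $\theta$ the uniform prior. Part (a) is Lemma \ref{lem:main} with $k_0=0$, followed by fixing a value of $\theta$.

For (b), start from $A_0=\varnothing$ and apply the lemma repeatedly. At stage $d$, extend $A_{d-1}$ to $A_d\subset(0,k_d]$, using $m=m_d=d\,3^{d|A_{d-1}|}$. Let $A=\bigcup_dA_d$. The estimate at time $k_d$ does not depend on later switching, and $\Lambda(k_d)\ge m_d\to\infty$. Each of the events
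\[
\|\tilde\theta_{2,k_d}\|>\tfrac16\,10^{-4/n}\,m_d^{-(1/2+1/d)/n}
\]
has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/2$. The same is then true for some fixed $\theta$.
\end{proof}

\begin{remark}
Theorems \ref{thm:wcup} and \ref{thm:wclow} match up to constants. For $n=1$, dithered sign bits at independent random times are therefore minimax optimal in order. For $n\ge2$, the square-root law cannot be extended to all switching sequences by any algorithm.
\end{remark}

\begin{remark}
The unfavorable sequences depend on the algorithm and can be extremely sparse. This is unavoidable for $n\ge2$. Here $\Info_2^{c_k}(k)\ge\Lambda(k)-c_k-1$, so Algorithm 1 has error $O(\sqrt{\ln k/\Lambda(k)})$ whenever $\Lambda(k)\ge2(\ln k)^4$. The lower bound also uses the independence of the two sensors' random sources, which is the setting of \cite{KLZZ}.
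\end{remark}

\section{Examples}\label{sec:ex}

In both examples the budgets are $k^{-\nu}$ with $0<\nu<1$.

\begin{example}[no trade-off]
Suppose that $\liminf_kk^{-1}\lmin(\sum_jS_j(k))>0$, as under the cooperative excitation condition of \cite{KLZZ}. Suppose also that for some $\beta>\nu$, every $\varepsilon>0$ and all large $k$, each nonempty proper set of sensors has an active outgoing link in at least $k^\beta$ slots of $((1-\varepsilon)k,k]$. This covers fixed connected graphs and digraphs that are jointly strongly connected over intervals of bounded length. It also holds almost surely for irreducible finite Markov switching with a strongly connected union graph.

Divide $((1-\varepsilon)k,k]$ into $N$ nearly equal parts. For large $k$, in each part every nonempty proper set has an outgoing link of flow at least $c_k$. The set of sensors reached from $j$ by $c_k$-paths thus grows in each part until it contains all sensors. Hence $\tau_{ji}^{c_k}(k)/k\to1$, and $a_i(\nu)=1/2$. Theorem \ref{thm:rate} gives $\tilde\theta_{i,k}=O(\sqrt{\ln k/k})$ almost surely. This is the rate that \eqref{eq:sc} provides only at $\nu=0$.
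\end{example}

\begin{example}[an arbitrary trade-off]
Take the two sensors of Section \ref{ssec:wc}, with $\theta\in\mathbb R^n$, so that $\Info_2^1(k;\nu)=\tau_{12}^1(k)$. Let $g:(0,1)\to(0,1]$ be continuous and nonincreasing. Let $\{\beta_m\}$ list every rational in $(0,1)$ infinitely often. Choose positive integers with $K_m=\lfloor L_m^{1/g(\beta_m)}\rfloor$ and $L_{m+1}\ge4K_m$. During $(L_m,K_m]$, activate the link only when $\lfloor t^{\beta_m}\rfloor>\lfloor(t-1)^{\beta_m}\rfloor$. Keep it active at all other times.

Along indices with a fixed $\beta_m=\beta<\nu$, the flow over $(L_m,K_m]$ tends to zero. Thus $\tau_{12}^1(K_m)\le L_m$ eventually, and $a_2(\nu)\le g(\beta)/2$.

Conversely, fix $\beta'\in(\nu,1)$ and let $k$ be large. If $(k/2,k]$ meets no interval $(L_m,K_m]$ with $\beta_m<\beta'$, then its flow exceeds $1$. If it meets one, then $L_m\ge(k/2)^{g(\beta')}$, and the flow over $(L_m/2,L_m]$ exceeds $1$. Hence $a_2(\nu)\ge g(\beta')/2$.

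It follows that $a_2=g/2$. For $g(\nu)=1-\nu$, the exponent in \eqref{eq:sc} is exactly optimal on this one sequence, for all $\nu$ at once.
\end{example}

\section{Conclusion}\label{sec:concl}

On arbitrary switching digraphs, the flow determines whether distributed estimation is possible under a decaying data rate. It also determines the best convergence exponent, outside a countable set of data rates. One algorithm with one-bit messages attains both limits. On a single link whose total flow $m$ is the only guarantee, the optimal error has order $m^{-1/(2n)}$ and is attained by a separate, simpler algorithm.

Algorithm 1 is meant to establish these limits. Its tables have size polynomial in $k$, but of high degree, and they come from a probabilistic construction. Explicit small tables, the removal of the threshold $(ln\,k)^4$, and the worst-case law for general networks remain open.

\appendix
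\section{Lemmas}

\begin{lemma}\label{lem:table}
There are $C_0$ and $T_0$, depending only on $D$, such that a table satisfying (T1)--(T3) exists for every $T=2^q\ge T_0$.
\end{lemma}

\begin{proof}
Draw all entries independently. For $z\in\mathcal Z_u$, let $s(z,t)=1$ with probability $u$, let $l(z,t)$ be uniform, and let $h(z,v,t)=1$ with probability $p_t/2$. Each average in (T1) and (T2) is an average of $T^{10}$ independent variables, each with range of length at most $1$. By Hoeffding's inequality, it violates its bound with probability at most $2e^{-2T^2}$. There are polynomially many such averages.

Fix $A$, $\ell$, $z$ and $v$, and condition on the entries of all other keys. Each $t\in A$ belongs to $Y=Y(z,v)$ independently, with probability $p_t/(2q+2)$. Given $Y$, a particular $z'$ violates (G1) with probability at most $(2/3)^{|Y|}$, since $u\in[1/3,2/3]$. A particular $v'$ violates (G2) with probability at most $2^{-|Y|}$. Moreover,
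\[
\mE\,(2/3)^{|Y|}\le\exp\Big(-\frac1{6(q+1)}\sum_{t\in A}p_t\Big).
\]
There are at most $T^{D+10}$ words and $T^{11}$ keys. If $\sum_{t\in A}p_t\ge C_0q^2$ and $C_0$ is large, a union bound shows that $z$ fails to be good with conditional probability at most $\eta$.

To handle the dependence between keys, order them, as in the random coding argument of \cite{CN}. Say that $z$ is of the first type if (G2) fails, or if (G1) fails for some $z'<z$. Say that it is of the second type if (G1) fails for some $z'>z$. Reveal the keys in increasing order. The indicators of the first type are adapted and have conditional means at most $\eta$. By the Azuma--Hoeffding inequality, their average over $\mathcal Z_u$ exceeds $2\eta$ with probability at most $e^{-2T^2}$. Revealing the keys in decreasing order gives the same bound for the second type.

There are at most $T(q+1)2^T$ triples $(u,\ell,A)$. So all requirements hold together with probability tending to $1$.
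\end{proof}

\begin{lemma}\label{lem:lln}
Fix a link in Algorithm 1, with signals $X_t$ and biases $u_t$. Then $\mP\{X_t\ne0\}\le p_t$. For a deterministic set $A$ of slots, put
\[
P(k)=\sum_{t\in A,\,t\le k}p_t,\qquad Q(k)=\sum_{t\in A,\,t\le k}|X_t|,\qquad Z(k)=\sum_{t\in A,\,t\le k}\big(\one\{X_t=1\}-u_t|X_t|\big).
\]
If $P(k)$ is bounded, then $Q(k)$ is bounded almost surely. Otherwise, almost surely,
\[
Q(k)=P(k)/2+O(P(k)^{3/4}),\qquad Z(k)=O(Q(k)^{3/4}).
\]
\end{lemma}

\begin{proof}
Condition on the history before an epoch and on its key. This fixes the window used in each slot. The number $R$ of a window is drawn after its packet has been fixed. So (T1) shows that $|X_t|$ has mean within $\eta$ of $p_t/2$. Since $p_t\ge(2T)^{-2}\ge2\eta$, the first claim follows.

For $t\ne t'$ in the epoch, $|X_tX_{t'}|$ has conditional mean within $2\eta$ of $p_tp_{t'}/4$. If the slots use the same window, this is (T1). If not, average first over the $R$ that is drawn later, and then over the other.

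Let $\xi_t$ denote either $|X_t|-p_t/2$ or $|X_t|\chi(z,t)$, the latter being the summand of $Z$. Average the preceding estimates over the key, using (T2). Given the history before the epoch, $\xi_t$ and $\xi_t\xi_{t'}$ have means of absolute value at most $3\eta$. Since $|\xi_t|\le1$, it follows that $|\mE\xi_s\xi_t|=O(t^{-4})$ for all $s<t$, whether or not they lie in the same epoch. Also, $\mE\xi_t^2\le2p_t$. Therefore
\[
\mE\Big(\sum_{t\in A,\,t\le k}\xi_t\Big)^2=O(1+P(k)).
\]

If $P(k)$ is bounded, apply the Borel--Cantelli lemma to the first claim. Otherwise let $k_a$ be the first time with $P(k)\ge a^4$. Chebyshev's inequality and the Borel--Cantelli lemma give $Q(k_a)=a^4/2+O(a^3)$ and $Z(k_a)=O(a^3)$ almost surely. Between $k_a$ and $k_{a+1}$, $Q$ increases by $O(a^3)$, and $Z$ changes by at most the increase of $Q$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ls}
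The following hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item $M_j(k)^\top(I_n+S_j(k))^{-1}M_j(k)=O(\ln k)$ for every $j$.
\item If $\lmin(\sum_{j\in J}S_j(k))\to\infty$, then $(\sum_{j\in J}S_j(k))^{-1}\sum_{j\in J}M_j(k)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two published results for deterministic vectors $x_t$ and scalar errors $\epsilon_t$. Put $V_k=\sum_{t\le k}x_tx_t^\top$ and $U_k=\sum_{t\le k}x_t\epsilon_t$.

If the errors are martingale differences with bounded conditional moments of some order above $2$, and $V_k$ is eventually invertible, then $U_k^\top V_k^{-1}U_k=O(\ln(2+\|V_k\|))$ almost surely \cite[Lemma 1]{LW}. Apply this to each row of $H_{j,t}$, after placing the $n$ unit vectors with zero errors at the start. The resulting $V_k$ is at most $I_n+S_j(k)$. Summing over the rows proves (a).

If $\sum_tb_t\epsilon_t$ converges almost surely for every square-summable deterministic sequence $\{b_t\}$, and $\lmin(V_k)\to\infty$, then $V_k^{-1}U_k\to0$ almost surely \cite{LRW}. List the scalar observations of the sensors in $J$ in time order. The series then interleaves finitely many $L^2$-bounded martingales, so it converges. This proves (b).
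\end{proof}

\begin{lemma}\label{lem:main}
In the setting of Section \ref{ssec:wc}, fix an algorithm satisfying \eqref{eq:cum}, and let $\theta$ be uniform on $[0,1]^n$. Let $k_0\ge0$, $A_0\subset(0,k_0]$ and $m\ge1$. Then there are $k>k_0$ and $A\subset(0,k]$, with $A\cap(0,k_0]=A_0$ and $p(A)\ge m$, for which
\[
\mP\Big\{\|\tilde\theta_{2,k}\|\le\tfrac16\big(10^4\,3^{|A_0|}\sqrt m\big)^{-1/n}\Big\}\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
The sender receives nothing, so the joint law of $\theta$ and its signals $X_t=X_{12,t}$ does not depend on $A$. Put
\[
M=160m,\qquad J=\big\lceil2\big(10^4\,3^{|A_0|}\sqrt m\big)^{1/n}\big\rceil .
\]
Divide $[0,1)^n$ into $J^n$ equal half-open cubes, and let $V$ be the one that contains $\theta$. The radius in the lemma is at most $1/(2J)$, and a ball of this radius meets at most $2^n$ cubes. It suffices to bound the probability that the receiver puts $V$ on a list of $2^n$ cubes. Call this event \emph{success}.

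\emph{Step 1: limiting intensities.}
Let $U_0=\{t:\mP\{X_t\ne0\}\le2p_t\}$. By \eqref{eq:cum}, $U_0$ carries at least half of $\sum_{t\le k}p_t$ for every $k$, so $p(U_0)=\infty$. Choose an ultrafilter $\mathfrak U$ on the positive integers that contains $U_0$ and the complement of every set $U$ with $p(U)<\infty$. Every $U\in\mathfrak U$ then has $p(U)=\infty$.

For $s\in\{\pm1\}$, put $Y_t^s=\one\{X_t=s\}/p_t$. The formula $\Psi^s(E)=\lim_{\mathfrak U}\mE[Y_t^s\one_E]$ defines nonnegative finitely additive measures on events. They vanish on null sets, and their total masses sum to at most $2$.

We use the Yosida--Hewitt decomposition \cite{YH}. A bounded nonnegative finitely additive measure on a $\sigma$-algebra is the sum of a nonnegative countably additive measure and a nonnegative purely finitely additive one. For any given probability measure, the latter vanishes on events of probability arbitrarily close to $1$.

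Let $L^s$ be the density of the countably additive part of $\Psi^s$. Then $\mE(L^++L^-)\le2$. By the decomposition and Markov's inequality, there is an event $G$ with $\mP(G)\ge9/10$ on which both purely finitely additive parts vanish and $L^++L^-\le40$.

Replace $X_t$, $Y_t^s$ and $L^s$ by their products with $\one_G$. This changes the probability of success by at most $1/10$. Now $\lim_{\mathfrak U}\mE[Y_t^s\one_E]=\mE[L^s\one_E]$ for every event $E$. Simple functions are dense in $L^\infty$, and the $Y_t^s$ with $t\in U_0$ are bounded in $L^1$. Hence
\begin{equation}\label{eq:weak}
Y_t=(Y_t^+,Y_t^-)\longrightarrow L=(L^+,L^-)\quad\text{weakly in $L^1\times L^1$ along }\mathfrak U .
\end{equation}
Write $\|Y\|_1=\mE(|Y^+|+|Y^-|)$. Choose a large integer $B$ and a small $\gamma>0$ such that $\delta=M/B$ satisfies
\begin{equation}\label{eq:small}
M(4800\delta+10\gamma)\le1/10 .
\end{equation}
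In particular, $40\delta\le1$. Choose a finitely valued $\bar L$ with $0\le\bar L^s\le L^s$ and $\|\bar L-L\|_1\le\gamma$.

\emph{Step 2: choice of slots.}
We construct finitely supported probability vectors $\mu_1,\dots,\mu_B$ on the slots after $k_0$, with $\mu_b(t)\le p_t$. Each support lies after the previous one. Let $k_b$ be the last slot in the support of $\mu_b$. For $b\ge0$, let $\mathcal G_b$ be the finite $\sigma$-algebra generated by $V$, $\bar L$ and $X_1,\dots,X_{k_b}$. We require
\begin{align}
\big\|\mE[Y_t\mid\mathcal G_{b-1}]-\bar L\big\|_1&\le2\gamma\quad\text{whenever }\mu_b(t)>0,\label{eq:one}\\
\Big\|\sum_t\mu_b(t)Y_t-L\Big\|_1&\le\gamma.\label{eq:two}
\end{align}
The first condition will make reception times uninformative. The second will exclude bursts.

Since $\mathcal G_{b-1}$ is finite, \eqref{eq:weak} shows that the set $U$ of slots $t>k_{b-1}$ satisfying the inequality in \eqref{eq:one} belongs to $\mathfrak U$. Let $\mathcal D$ be the convex set of finitely supported probability vectors $\mu$ on $U$ with $\mu(t)\le p_t$. Any $U'\subset U$ with $p(U')=\infty$ supports a member of $\mathcal D$: normalize $p$ on a finite subset where its sum is at least $1$.

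Suppose that no $\mu\in\mathcal D$ satisfies \eqref{eq:two}. By the Hahn--Banach theorem, there is a continuous linear functional $f$ on $L^1\times L^1$ with $f(\sum_t\mu(t)Y_t-L)\ge1$ for all $\mu\in\mathcal D$. By \eqref{eq:weak}, the set $\{t\in U:f(Y_t-L)<1\}$ belongs to $\mathfrak U$. It therefore supports a member of $\mathcal D$, a contradiction. So $\mu_b$ exists.

\emph{Step 3: random switching.}
Put $k=k_B$. Independently of $\theta$, the signals and $G$, draw $\kappa$ uniformly from $[1/2,1]$. Given $\kappa$, activate each slot $t$ in the support of each $\mu_b$ by an independent coin of probability
\[
a_t=\kappa\delta\mu_b(t)/p_t\le1 .
\]
Let $A$ consist of these slots and $A_0$. Given $\kappa$, $p(A\setminus A_0)$ has mean $\kappa M\ge M/2$ and variance at most $M$. Hence
\begin{equation}\label{eq:mass}
\mP\{p(A)<m\}\le16/M\le1/10 .
\end{equation}

Let $O_b$ be the set of pairs (time, sign) received in the support of $\mu_b$. We compare it with the following \emph{reference law}: the outcome is the single pair $(t,s)$ with probability $\kappa\delta\mu_b(t)\bar L^s$, and is empty with the remaining probability.

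Fix $\kappa$. First condition on $\mathcal G_{b-1}$ and all the signals. The expected size of $O_b$ is
\[
\omega=\kappa\delta\sum_t\mu_b(t)(Y_t^++Y_t^-).
\]
Consider the signed measure that gives mass $\kappa\delta\mu_b(t)Y_t^s$ to $\{(t,s)\}$ and mass $1-\omega$ to the empty set. It overestimates the probability of each singleton. By independence of the coins, the total overestimate is
\[
\Delta=\omega-\mP\{|O_b|=1\}\le\min(\omega^2,\omega).
\]
Also, $\mP\{|O_b|\ge2\}\le\Delta/2$. Both measures have total mass $1$, so their $\ell^1$ distance is at most $3\Delta$. The function $\min(x^2,x)$ is $2$-Lipschitz on $[0,\infty)$. By \eqref{eq:two} and $L^++L^-\le40$, the expected distance is at most $3(1600\delta^2+2\delta\gamma)$.

Now take conditional expectations given $\mathcal G_{b-1}$, which does not increase this expected distance. By \eqref{eq:one}, the averaged signed measure is within $4\delta\gamma$ of the reference law in expected $\ell^1$ distance. So the conditional law of $O_b$ given $\mathcal G_{b-1}$ and $\kappa$ is within $4800\delta^2+10\delta\gamma$ of the reference law, in the same sense.

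This conditional law is unchanged if the earlier activation coins are also given, and those coins and $\mathcal G_{b-1}$ determine $O_1,\dots,O_{b-1}$. Couple $O_b$ optimally with a reference outcome $O_b^\circ$, successively for $b=1,\dots,B$, using fresh auxiliary randomness. Given $\mathcal G_0$ and $\kappa$, the $O_b^\circ$ are then independent and have the reference laws. By \eqref{eq:small}, the two sequences differ with probability at most $1/10$.

\emph{Step 4: counting.}
Let $Q$ be the number of pairs in $O^\circ=(O_1^\circ,\dots,O_B^\circ)$, and let $Q^+$ be the number with positive sign. Put $\lambda=\bar L^++\bar L^-$. Given $\bar L$ and $\kappa$, $Q$ is binomial with parameters $B$ and $\kappa\delta\lambda$. Given also $Q=a\ge1$, $Q^+$ is binomial with parameters $a$ and $\bar L^+/\lambda$. The law of $O^\circ$ given $(Q,Q^+)$ depends on neither $\bar L$ nor $\kappa$.

For $\lambda>0$, the variable $\kappa\delta\lambda$ has density at most $2/x$ at each $x\in(0,1]$. Hence, for $1\le a\le B$,
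\[
\mP\{Q=a\mid\bar L\}\le2\binom Ba\int_0^1x^{a-1}(1-x)^{B-a}\,dx=\frac2a .
\]
Stirling's formula bounds the binomial Shtarkov sum \cite{Sht}:
\[
\sum_{d=0}^a\ \sup_{0\le x\le1}\binom adx^d(1-x)^{a-d}\le2+\sum_{d=1}^{a-1}\sqrt{\frac a{2\pi d(a-d)}}\le4\sqrt a .
\]
Summing over the outcomes $o$ with at most $20M$ pairs, we obtain
\[
\sum_o\ \sup_{\bar L}\mP\{O^\circ=o\mid\bar L\}\le1+\sum_{1\le a\le20M}\frac8{\sqrt a}\le17\sqrt{20M}\le1000\sqrt m .
\]
Moreover, $\mE Q\le2M$, so $\mP\{Q>20M\}\le1/10$.

The signals $O_0$ received on $A_0$ take at most $3^{|A_0|}$ values and are $\mathcal G_0$-measurable. For every cube $v$,
\[
\mP\{V=v,\ O_0=o_0,\ O^\circ=o\}\le J^{-n}\sup_{\bar L}\mP\{O^\circ=o\mid\bar L\}.
\]
Fix the receiver's independent random source. Its list is then a function of $(o_0,o)$. So in the reference model, success has probability at most
\[
\tfrac1{10}+2^nJ^{-n}\,3^{|A_0|}\cdot1000\sqrt m\le\tfrac15 .
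\]
Adding the errors from Steps 1 and 3, the true probability of success, averaged over $A$, is at most $2/5$. By \eqref{eq:mass}, some realization of $A$ with $p(A)\ge m$ has success probability at most $4/9$.
\end{proof}

\end{document}
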